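# A Short Proof of the Lower Probability Formula for the Kullback-Leibler Neighbourhood Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Kullback-Leibler ball on a finite space, small enough to contain only strictly positive probability measures. Montes (2023) described the measure in the ball that minimises the probability of a non-trivial event, and stated that the lower probability is a convex transformation of the centre of the ball. We prove this theorem from a single application of $\log t\le t-1$ and the intermediate value theorem. One family of affine bounds gives the minimiser, its uniqueness and the convexity of the transformation. For completeness, we include the standard proof of the companion formula for the Euclidean ball, under the same positivity assumption.

**Keywords:** Kullback-Leibler divergence, distortion model, lower probability, convex transformation, Euclidean distance

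## 1. Introduction

A probabilistic model can be protected against small errors by replacing a probability measure $P_0$ with a ball around it and taking lower envelopes. Montes [9] studied two such balls on a finite space, assuming that they contain only strictly positive measures. That paper states two theorems, whose proofs are omitted: a formula for the Euclidean lower prevision [9, Thm. 2] and a six-part description of the Kullback-Leibler lower probability [9, Thm. 7]. We regard the second and more substantial one as the main theorem.

Much of its content is known in robust optimisation and statistics. In particular:

- Hu and Hong [5] and Jiang and Guan [6] reduce a probability constraint over a divergence ball to a constraint on $P_0$ at a modified level.
- Cauchois, Gupta, Ali and Duchi [1, Prop. 1 and Appendix] define the transformation through a two-point problem, and prove its convexity using perspective functions and partial minimisation.
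- Kuhn, Shafiee and Wiesemann [7, Lemma 3.11] give the conjugate statement for upper probabilities.
- Liu, Fan and Gündüz [8] obtain optimal bounds on probabilities of events from the data processing inequality.

Our goal is a simpler proof of the whole of [9, Thm. 7]. Its starting point is not new: it is the elementary half of a variational formula for the divergence, in the form given by Nguyen, Wainwright and Jordan [10, Eq. (8)], and we reprove it in one line. For two-valued test functions, this inequality bounds $P(A)$ from below by an affine function of $P_0(A)$. The simplification is that the equality case of this bound gives the first five items of the theorem, while the supremum of the bounds gives the sixth.

After fixing the notation in Section 2, we treat the Euclidean model in Section 3. There the known Cauchy-Schwarz argument is already direct, and we claim no improvement. Section 4, which is independent of Section 3, proves the main theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes.

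## 2. Preliminaries

Let $\mathcal X=\{x_1,\dots,x_n\}$. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$, and $\mathbb P^*(\mathcal X)$ for those giving positive mass to every point. The expectation of a gamble $f:\mathcal X\to\mathbb R$ is $P(f)$, and $I_A$ is the indicator of $A$. An event is *non-trivial* if it differs from $\emptyset$ and $\mathcal X$. Logarithms are natural, and $0\log 0=0$.

Fix $P_0\in\mathbb P^*(\mathcal X)$ and $\delta>0$. Each $P\in\mathbb P(\mathcal X)$ is determined by its *ratios*
$$\alpha_i=\frac{P(\{x_i\})}{P_0(\{x_i\})},\qquad i=1,\dots,n.$$
The two distorting functions are
$$d_E(P,P_0)=\Big(\sum_{i=1}^n\big(P(\{x_i\})-P_0(\{x_i\})\big)^2\Big)^{1/2},\qquad D_{KL}(P,P_0)=\sum_{i=1}^n P(\{x_i\})\log\alpha_i .$$
The balls $B_E^\delta(P_0)$ and $B_{KL}^\delta(P_0)$ consist of the $P\in\mathbb P(\mathcal X)$ for which the corresponding function is at most $\delta$. Their lower envelopes are $\underline P_E$ and $\underline P_{KL}$; for instance,
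$$\underline P_{KL}(A)=\inf\{P(A)\mid P\in B^\delta_{KL}(P_0)\}.$$
The upper envelope of the Euclidean ball is $\overline P_E(f)=-\underline P_E(-f)$.

## 3. Distortion Model Given by the Euclidean Distance

The next result is [9, Thm. 2]. The argument is that of Duchi and Namkoong [3, Sec. 2.1], who give it for a uniform centre; see also [11].

**Theorem 1.** *Let $P_0\in\mathbb P^*(\mathcal X)$ and $\delta>0$ satisfy $B_E^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$. For a gamble $f$, put $\bar f=\frac1n\sum_i f(x_i)$ and $S_f^2=\frac1n\sum_i(f(x_i)-\bar f)^2$. Then*
$$\underline P_E(f)=P_0(f)-\delta\sqrt n\,S_f,\qquad \overline P_E(f)=P_0(f)+\delta\sqrt n\,S_f .$$

*Proof.* View measures and gambles as vectors in $\mathbb R^n$. Put $c=f-\bar f$, so that $\|c\|=\sqrt n\,S_f$. For $P$ in the ball, the Cauchy-Schwarz inequality gives
$$P(f)-P_0(f)=\langle P-P_0,c\rangle\ge-\delta\|c\|.$$
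If $c=0$, then $P_0$ attains this bound. Otherwise, let $R_t=P_0-tc/\|c\|$ for $0\le t\le\delta$; its coordinates add up to one. No coordinate can vanish, since the first $t$ at which this happened would give an element of the ball outside $\mathbb P^*(\mathcal X)$. Hence $R_\delta$ belongs to the ball, and it attains the bound. Replacing $f$ with $-f$ gives the second formula. ∎

## 4. Distortion Model Given by the Kullback-Leibler Divergence

### 4.1. Affine Bounds for the Lower Probability

For $0<a<b$, define an affine function of $p\in[0,1]$ by
$$\ell_{a,b}(p)=\frac{1+\log b-\delta-ap-b(1-p)}{\log(b/a)} .$$

**Lemma 2.** *Let $P_0\in\mathbb P^*(\mathcal X)$ and $\delta>0$ satisfy $B_{KL}^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$. For all $0<a<b$, $A\subseteq\mathcal X$ and $P\in B_{KL}^\delta(P_0)$,*
$$P(A)\ge \ell_{a,b}\big(P_0(A)\big).$$
*Equality holds if and only if $D_{KL}(P,P_0)=\delta$ and the ratios of $P$ equal $a$ on $A$ and $b$ on $A^c$.*

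*Proof.* Put $h=aI_A+bI_{A^c}$ and $p=P_0(A)$. The ratios $\alpha_i$ of $P$ are positive by assumption. Using first $D_{KL}(P,P_0)\le\delta$ and then $\log t\le t-1$, we get
$$P(\log h)-\delta\;\le\;\sum_{i=1}^nP(\{x_i\})\log\frac{h(x_i)}{\alpha_i}\;\le\;\sum_{i=1}^nP(\{x_i\})\Big(\frac{h(x_i)}{\alpha_i}-1\Big)\;=\;P_0(h)-1. \tag{1}$$
Substituting $P(\log h)=\log b-P(A)\log(b/a)$ and $P_0(h)=ap+b(1-p)$ gives the bound.

The first inequality in (1) is an equality exactly when $D_{KL}(P,P_0)=\delta$. Since $\log t=t-1$ only at $t=1$, the second is an equality exactly when $\alpha_i=h(x_i)$ for all $i$. ∎

### 4.2. Expression of the Lower Probability

We now prove [9, Thm. 7], keeping the numbering of its items.

**Theorem 3.** *Let $P_0\in\mathbb P^*(\mathcal X)$ and $\delta>0$ satisfy $B_{KL}^\delta(P_0)\subseteq\mathbb P^*(\mathcal X)$. Let $A$ be a non-trivial event and $p=P_0(A)$. Exactly one $P\in B_{KL}^\delta(P_0)$ satisfies $P(A)=\underline P_{KL}(A)$, and:*

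1. *its ratios on $A$ have a common value $\alpha<1$;*
2. *its ratios on $A^c$ have a common value $\beta>1$;*
3. *these values satisfy*
$$\beta(1-p)=1-\alpha p; \tag{2}$$
4. *$\alpha$ is the unique solution in $[0,1]$ of*
$$\alpha p\log\alpha+(1-\alpha p)\log\frac{1-\alpha p}{1-p}=\delta; \tag{3}$$
5. *$\underline P_{KL}(A)=\alpha p$.*

*Moreover:*

6. *the function $g=\sup_{0<a<b}\ell_{a,b}$, which depends only on $\delta$, is finite and convex on $[0,1]$, and $\underline P_{KL}(A)=g(P_0(A))$ for every $A\subseteq\mathcal X$, trivial or not.*

*Proof.* **Items 1–5.** For $\alpha\in[0,1]$, define $\beta$ by (2), and let $Q_\alpha$ be the probability measure with ratios $\alpha$ on $A$ and $\beta$ on $A^c$. The left-hand side of (3) is $D_{KL}(Q_\alpha,P_0)$, and it is continuous in $\alpha$. It vanishes at $\alpha=1$. It exceeds $\delta$ at $\alpha=0$, because $Q_0(A)=0$ places $Q_0$ outside the ball. Hence (3) has a solution, and every solution satisfies $0<\alpha<1<\beta$.

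Take any solution $\alpha$, so that $Q_\alpha$ is in the ball. By Lemma 2 with $(a,b)=(\alpha,\beta)$, every $P$ in the ball satisfies $P(A)\ge\ell_{\alpha,\beta}(p)$, with equality exactly for $P=Q_\alpha$. Thus $Q_\alpha$ is the only minimiser, and
$$\underline P_{KL}(A)=\alpha p=\ell_{\alpha,\beta}(p). \tag{4}$$
Since (4) determines $\alpha$, the solution of (3) is unique.

**Item 6.** Lemma 2 gives $g(P_0(A))\le\underline P_{KL}(A)$ for every event, and (4) gives equality for the non-trivial ones. Equality also holds for $\emptyset$ and $\mathcal X$, because
$$\ell_{a,1}(0)=-\frac{\delta}{\log(1/a)}\xrightarrow[a\to0]{}0,\qquad \ell_{1,b}(1)=1-\frac{\delta}{\log b}\xrightarrow[b\to\infty]{}1 .$$
Finally, $g$ is a supremum of affine functions, so it is convex. It is finite because $g(0)=0$ and $g(1)=1$. ∎

**Remark 4.** The statement in [9] does not explicitly exclude the trivial events from the first five items, but the exclusion is necessary. For these events $P_0$ is itself a minimiser, so item 1 fails for $\mathcal X$ and item 2 fails for $\emptyset$.

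## 5. Comparison with Earlier Proofs

Since [9] contains no proofs, we compare with the two standard routes to such results. They apply to more general divergences and spaces, so we consider them as specialised to Theorem 3.

### 5.1. Reduction to Two Points

The shortest earlier route known to us first passes to the partition $\{A,A^c\}$ and then studies the binary divergence
$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},$$
as in [1, 8]. Both that route and ours use the intermediate value theorem to solve (3). The remaining steps are as follows.

| Claim | Reduction to two points | Section 4 |
|---|---|---|
| The minimiser has constant ratios on $A$ and on $A^c$ | Data processing (log-sum) inequality, with its equality case | Equality in (1) |
| The minimum is given by (3), whose solution is unique | Strict monotonicity of $\mathrm{kl}(\cdot,p)$ on $[0,p]$ | The same equality |
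| The transformation is convex | Joint convexity of $\mathrm{kl}$, then partial minimisation | Supremum of the bounds from (1) |

The single line (1) thus replaces three separate properties of the divergence, and the two-point optimisation problem is never introduced.

### 5.2. Convex Duality

The other route passes to a dual problem, as is usual in robust optimisation [5, 6, 7]. The representation of the optimal value as an envelope of affine functions belongs to that approach. Indeed, the $\ell_{a,b}$ are the Lagrangian lower bounds, with multiplier $1/\log(b/a)$ for the divergence constraint.

Our proof needs no strong duality theorem, no conjugate function and no optimisation over multipliers. The bounds are indexed by the two ratios, so the tight one is specified by the numbers $\alpha,\beta$ already present in the statement. Leaving $h$ unnormalised is what keeps the bounds affine in $p$: the Donsker-Varadhan inequality [2] has $\log P_0(h)$ in place of $P_0(h)-1$. A similar economy appears in Dymetman [4], who derives several facts about exponential families from one identity and the non-negativity of the divergence.

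## 6. Conclusions

For a Kullback-Leibler ball of strictly positive measures on a finite space, all six items of [9, Thm. 7] follow from the intermediate value theorem and inequality (1). Each non-trivial event has a unique minimiser, identified by the equality case of (1). The resulting affine bounds hold for all events at once, and their upper envelope is the convex transformation.
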